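# Certification of Positive Definiteness through a Constant Number of Shifted Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric matrix that is not positive definite has a short proof of this fact, namely one vector. We ask how long a proof of the opposite answer must be, when a randomized verifier checks it by solving shifted linear systems.

For $N\times N$ matrices whose condition number $\kappa$ is a power of $N$, we find a threshold at linear length. For every $\eta>0$, a certificate of $N^{1+\eta}$ bits can be checked with a constant number of solves. With $N^{1-\eta}$ bits, order $\ln N\cdot\ln\kappa$ solves are necessary. We determine the leading constant and show that $O(\ln N)$ bits already come arbitrarily close to it.

With complex shifts, the whole inertia can be certified by $N^{1+\eta}$ bits and a constant number of solves. Without a certificate this takes order $N$ solves.

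**Brief Summary.** The results are Theorems 2.1 and 2.2. The main verifier is Algorithm 1.

## 1 Introduction

This paper studies proofs for the statement that a real symmetric matrix $A$ is positive definite.

Our starting point is the method of Neuenhofen [1]. It decides the question from roughly $\ln N\cdot\ln\kappa$ solves with matrices $A+sI$. Its two answers differ in quality. A "no" can be backed by a vector $v\neq0$ with $v^TAv\le 0$, which anybody can check with one product. A "yes" leaves nothing behind, so whoever doubts it must repeat the computation.

We ask whether "yes" has a short certificate, too. By this we mean a string that is written once, need not be trusted, and makes checking cheaper than computing.

Two kinds of certificates are known. The first is a Cholesky factor. It is checked by one random product [2], but it has order $N^2$ entries.

The second is the characteristic polynomial. For integer matrices, Kaltofen, Nehring and Saunders [3] certify it with $N^{3+o(1)}$ bits, and Dumas and Kaltofen [4] reach $N^{2+o(1)}$ bits with interaction. Closest to our work is the protocol of Dumas, Kaltofen, Thomé and Villard [5]. There, the prover commits to the rational function $u^T(zI-A)^{-1}v$, which is then tested at one random point. To read off signs of eigenvalues, one needs this function over the integers, where it again takes order $N^2$ bits.

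We determine what shorter certificates achieve. For $\kappa=N^\gamma$ and error probability $\delta$, the optimal numbers of solves are as follows.

| Certificate of $N^\beta$ bits | Positive definiteness (real shifts) | Inertia (complex shifts) |
|---|---|---|
| $0<\beta<1$ | $\left(\frac{1-2\delta}{1-\delta}+o(1)\right)\frac{\ln N\,\ln\kappa}{4\pi^2}$ | $N^{1-\beta+o(1)}$ |
| $\beta>1$ | $O(1)$ | $O(1)$ |

We know of no earlier result on this trade-off. The lower bounds in [8, 9, 10] allow neither solves nor certificates.

The upper bounds for $\beta>1$ rest on an approximate version of the test in [5]. If $b^T(A+sI)^{-1}b$ nearly agrees, at a small fraction of the shifts in $[a,2a]$, with the values that a nonnegative spectrum would give, then $b$ is almost orthogonal to all eigenvectors with eigenvalue in a wide band around $-a$. For the inertia we add the polynomial encoding of sums that is familiar from Merlin–Arthur protocols [7].

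The lower bound for definiteness has an obstacle of its own. Bounds for non-interactive proofs typically control the product of proof length and query count; see [6]. Such a bound cannot locate our threshold, since polylogarithmically many solves suffice with no proof at all. We use presampling instead, a technique from cryptography [12, 13]. We combine it with the Krylov simulation and Gaussian comparison of Chewi et al. [9] (see also [10, 11]), which we extend to adaptively chosen poles.

Section 2 states the results and collects tools. Section 3 constructs the certificates, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

**Problem statement.** Let $\kappa\ge2$. We consider real symmetric $N\times N$ matrices $A$ whose eigenvalues satisfy $1/\kappa\le|\lambda|\le1$.

A *query* is a pair $(s,v)$ with $v\in\mathbb R^N$. For $s\in\mathbb R$ the answer is $(A+sI)^{-1}v$, or the word "singular". For $s=\infty$ the answer is $Av$. Arithmetic is exact, and only queries are counted.

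Fix $\delta\in(0,\frac12)$. A *$(p,q)$-verifier* is a measurable randomized algorithm that receives a certificate of $p$ bits and makes at most $q$ adaptive queries. It must satisfy two conditions:

- If $A$ is positive definite, some certificate is accepted with probability at least $1-\delta$.
- Otherwise, every certificate is accepted with probability at most $\delta$.

We put
$$\Lambda:=\frac{\ln N\cdot\ln\kappa}{4\pi^2},\qquad \phi:=\frac{1-2\delta}{1-\delta}.$$

**Theorem 2.1 (Positive definiteness).** *For every $\eta>0$ there are $C,c>0$, depending only on $\delta$ and $\eta$, such that the following hold for $N\ge C$.*

*(a) For every $q\ge1$ there is a $(p,q)$-verifier with $p\le C\,q\,\kappa^{1/(2q)}\,N\ln^2N$.*

*(b) If $\kappa\ge C$, there is a $(p,q)$-verifier with $p\le C\ln N$ and $q\le(\phi+\eta)\Lambda$.*

*(c) Every $(p,q)$-verifier with $1\le q\le N^c$ and $p\le cN/q^2$ has $q\ge(\phi-\eta)\Lambda$.*

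Let $\kappa=N^\gamma$ with fixed $\gamma>0$. By (b) and (c), the optimal $q$ is $(\phi+o(1))\Lambda$ throughout the range $\ln N\ll p\ll N/\ln^4N$. By (a), it drops to $O(\ln N)$ for some $p=O(N\ln^3N)$. For $p=N^\beta$ with $\beta>1$ and large $N$, it is at most $\lfloor\gamma/(2\beta-2)\rfloor+1$.

An *inertia verifier* is defined in the same way, with two changes. It receives an integer $\varsigma$ and verifies that $\operatorname{tr}\operatorname{sign}(A)=\varsigma$, and it may use complex shifts.

**Theorem 2.2 (Inertia).** *Fix $\beta,\gamma>0$, and let $\kappa=N^\gamma$ and $p=\lfloor N^\beta\rfloor$. The least number of queries of an inertia verifier is $N^{1-\beta+o(1)}$ if $\beta\le1$, and $O(1)$ if $\beta>1$.*

**Notation.** The *spectral measure* of a unit vector $b$ is the probability measure $\mu$ with $\int f\,d\mu=b^Tf(A)b$. We use the function
$$\psi(u):=\ln\coth\frac{|u|}2=2\sum_{j\ge1\text{ odd}}\frac{e^{-j|u|}}j .$$
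It decreases in $|u|$, and for $x,y>0$ it satisfies
$$\psi(\ln x-\ln y)=\ln\frac{x+y}{|x-y|},\qquad \psi(u)\ge2e^{-|u|},\qquad\int_{\mathbb R}\psi=\frac{\pi^2}2. \tag{1}$$

Shifts will be drawn from grids $S_n(a):=\{a(1+i/n):i=1,\dots,n\}$. Any points $s_1<\dots<s_d$ of $S_n(a)$ satisfy
$$\sum_{l=1}^d\prod_{j\ne l}\frac a{|s_l-s_j|}\le\sum_{l=1}^d\frac{n^{d-1}}{(l-1)!\,(d-l)!}=\frac{(2n)^{d-1}}{(d-1)!}\le e^{2n}. \tag{2}$$

### 2.1 A rational filter

Let $z_s(x):=s/(x+s)$, so that $z_s(A)$ is the iteration matrix of [1]. Given distinct $s_1,\dots,s_d>0$, put $P_\pm(w):=\prod_l(\sqrt{s_l}\pm w)$ and
$$f(x):=\frac{P_+(w)^2+P_-(w)^2}{2P_+(w)P_-(w)},\qquad x=-w^2 .$$
This is a classical Chebyshev–Markov function [16]. We call it the *filter* of these shifts.

**Lemma 2.3.** *We have $|f|\le1$ on $[0,\infty]$. For $y>0$ different from all $s_l$,*
$$|f(-y)|\ge\frac12\exp\sum_l\psi\Big(\frac{\ln y-\ln s_l}2\Big).$$
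*Further,*
$$f=(-1)^d+\sum_lc_lz_{s_l},\qquad c_l=\frac{P_+(\sqrt{s_l})^2}{2s_l\prod_{j\ne l}(s_j-s_l)} .$$

*Proof:* The numerator is even in $w$, hence a polynomial of degree $d$ in $x$. The denominator is $2\prod_l(x+s_l)$. The last formula is therefore the partial fraction expansion. For $x\ge0$ the number $w$ is imaginary, so $|P_+|=|P_-|$. For $x=-y$ it is real, so $|f|\ge\frac12|P_+/P_-|$, and (1) applies. ∎

### 2.2 Random vectors and matrices

The following net argument is standard.

**Lemma 2.4 (Test vectors).** *Let $N\ge3$, $T:=\lceil8N/\delta\rceil$ and $\tau:=2^{-3/\delta}/(4N)$. There are unit vectors $b_1,\dots,b_T$ such that every unit vector $u$ has $|\langle u,b_i\rangle|\le\tau$ for fewer than $\delta T/2$ indices $i$.*

*Proof:* Draw the $b_i$ independently and uniformly from the sphere. For fixed $u$, we have $|\langle u,b_i\rangle|\le2\tau$ with probability at most $2\tau\sqrt N$. Take a $\tau$-net of the sphere with at most $(3/\tau)^N$ points. If the claim fails, some net point has $4N$ inner products of modulus at most $2\tau$. Since $T\le9N/\delta$, this has probability at most
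$$(3/\tau)^N\,2^T\,(2\tau\sqrt N)^{4N}\le N^{-N}.\qquad∎$$

**Lemma 2.5 (Lazy sampling).** *Let $O$ be a Haar orthogonal matrix. Suppose that vectors $Ov$ or $O^Tv$ are exposed one after another, each choice depending on earlier results and on independent randomness. Let $V$ be the subspace on which $O$ is then known, and $V':=OV$. Conditionally on this record, $O$ restricts to a uniformly distributed isometry $V^\perp\to V'^\perp$.*

*Proof:* For one fixed vector, this is the invariance of the laws of $O$ and $O^T$ under rotations that fix the vector. The general case follows by induction, applied to the restriction (compare [10, Theorem 3.1]). ∎

A *Wishart matrix* with $m$ degrees of freedom is a sum of $m$ independent matrices $\xi\xi^T$ with standard Gaussian $\xi$. A *GOE matrix* is a symmetric matrix $H$ with density proportional to $\exp(-\|H\|_F^2/4)$.

**Theorem 2.6** ([14, Theorem 4], see also [15])**.** *If $m/n^3\to\infty$, the total variation distance between an $n\times n$ Wishart matrix with $m$ degrees of freedom and $mI+\sqrt m\,H$ tends to zero.*

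Let $e_m$ be this distance for $n=\lfloor m^{1/4}\rfloor$, so that $e_m\to0$. Suppose that $Mq\le m^{1/4}$. By passing to diagonal blocks, $M$ independent $q\times q$ Wishart matrices are then jointly within distance $e_m$ of $M$ independent matrices $mI+\sqrt m\,H_i$.

## 3 The Proposed Certificates

**Overview.** We give three constructions.

1. The long certificate lists compressed spectral measures of all test vectors.
2. The short certificate lists a few traces.
3. The inertia certificate lists compressed spectral measures together with a polynomial that ties them to the signature.

In each case the solves are non-adaptive, so they can run in parallel.

### 3.1 The long certificate: proof of Theorem 2.1(a)

Fix test vectors as in Lemma 2.4. They do not depend on $A$. Put
$$\rho:=\kappa^{1/(2q)},\qquad d:=\lceil\sqrt\rho\,\ln(4/\tau)\rceil,\qquad n:=\lceil2d/\delta\rceil\ge 4d,\qquad\varepsilon:=e^{-7n}.$$
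With $a_j:=\rho^{1-2j}$, the bands $[a_j/\rho,\,a_j\rho]$ for $j=1,\dots,q$ cover $[1/\kappa,1]$.

For each test vector $b_i$ and each band $j$, the certificate contains a probability measure $\nu_{ij}$ on $[0,\infty]$ with $2n+1$ atoms. An atom $x$ is stored through the coordinate $\xi=a_j/(x+a_j)\in[0,1]$. Coordinates and weights are multiples of $2^{-12n}$. The length is
$$O(Tqn^2)=O\big(q\,\kappa^{1/(2q)}N\ln^2N\big).$$

> **Algorithm 1: Verifier**
>
> 1. Draw $i\in\{1,\dots,T\}$ uniformly.
> 2. For $j=1,\dots,q$:
>    - Draw $s\in S_n(a_j)$ uniformly and compute $v:=s(A+sI)^{-1}b_i$.
>    - Reject if the system is singular or $\nu_{ij}$ is not a probability measure on $[0,\infty]$.
>    - Reject if $|\langle b_i,v\rangle-\int z_s\,d\nu_{ij}|>\varepsilon$ or $|\langle v,v\rangle-\int z_s^2\,d\nu_{ij}|>\varepsilon$.
> 3. Accept.

**Positive definite matrices are accepted.** Let $\mu$ be the spectral measure of $b_i$. By Carathéodory's theorem, some probability measure on $2n+1$ eigenvalues has the same integrals as $\mu$ for the $2n$ functions $z_s,z_s^2$ with $s\in S_n(a_j)$.

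For $s=a_jt$ we have $z_s=t\xi/(1+(t-1)\xi)$ with $1<t\le2$. So these functions take values in $[0,1]$ and are $4$-Lipschitz in $\xi$. We round the coordinates, round the first $2n$ weights down, and give the remaining mass to the last atom. Each integral changes by at most $(2n+4)2^{-12n}\le\varepsilon/2$. The verifier accepts with probability one.

**Other matrices are rejected.** Let $Au=-yu$ with $\|u\|=1$ and $y$ in band $j$. With probability at least $1-\delta/2$ we have $|\langle u,b_i\rangle|>\tau$. We claim that for such $i$, fewer than $d$ shifts of $S_n(a_j)$ pass step 2. The acceptance probability is then at most $\delta/2+d/n\le\delta$.

Suppose that $s_1<\dots<s_d$ pass, and let $f$ be their filter. Since $|\ln y-\ln s_l|\le\ln(2\rho)$, Lemma 2.3 and (1) give $|f(-y)|\ge\frac12e^{d/\sqrt\rho}\ge2/\tau$. Hence
$$\int f^2\,d\mu\ge4,\qquad\int f^2\,d\nu_{ij}\le1. \tag{3}$$

On the other hand, $P_+(\sqrt{s_l})^2\le(8a_j)^d$. By (2) it follows that
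$$1+\sum_l|c_l|\le8^de^{2n}\le e^{3n}.$$
For distinct $s,s'\in S_n(a_j)$ we have
$$z_sz_{s'}=\frac{s'z_s-sz_{s'}}{s'-s},$$
and the moduli of the two coefficients sum to at most $4n$. So every product of two of the functions $1,z_{s_1},\dots,z_{s_d}$ has integral of modulus at most $4n\varepsilon$ against $\mu-\nu_{ij}$. Expanding $f^2$ yields
$$\Big|\int f^2\,d(\mu-\nu_{ij})\Big|\le4n\,e^{6n}\varepsilon<1 .$$
This contradicts (3). ∎

### 3.2 The short certificate: proof of Theorem 2.1(b)

Let $g$ be a standard Gaussian vector. The positive spectrum contributes up to order $N$ to $\|f(A)g\|^2$, but this contribution fluctuates only by order $\sqrt N$. Once the prover has committed to its mean, we need $f(-y)^2\gg\sqrt N$ rather than $f(-y)^2\gg N$. This halves the degree of the filter. We space its poles geometrically, as in [17].

Fix a large integer $k$ and let $k':=\lceil\phi k\rceil+1\le k$. Cut $[-\ln\kappa,0]$ into $k$ equal intervals. Let $U_1,\dots,U_k$ be the unions of $k'$ cyclically consecutive intervals. By (1) we can fix $R$ with
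$$2\int_{1/R}^R\psi(u/2)\,du\ge(1-1/k)\pi^2 .$$

Put $\Delta:=4\pi^2(1-2/k)/\ln N$. Let $f_j$ be the filter of all shifts $e^{l\Delta}$, $l\in\mathbb Z$, for which $l\Delta$ is within distance $R$ of $U_j$. As $U_j$ has at most two components, the number of shifts is at most
$$\frac{(\phi+2/k)\ln\kappa+4R}\Delta+2 .$$
This is at most $(\phi+\eta)\Lambda$ if first $k$, and then $N$ and $\kappa$, are large.

Let $\ln y\in U_j$, where $y$ is not one of the shifts. For large $N$ we have $\Delta\le1/R$. By monotonicity of $\psi$, the sum in Lemma 2.3 is at least
$$\frac2\Delta\int_\Delta^R\psi(u/2)\,du\ge\Big(1+\frac1k\Big)\frac{\ln N}4 .$$
Therefore
$$f_j(-y)^2\ge\tfrac14N^{1/2+1/(2k)}. \tag{4}$$

The certificate consists of $k$ integers $t_j\in[0,N]$. The verifier draws $j$ uniformly, draws $g$, and computes $f_j(A)g$ by partial fractions. The test is passed if no system is singular and
$$\big|\,\|f_j(A)g\|^2-t_j\big|\le\sqrt N\ln N .$$

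If $A$ is positive definite, take $t_j:=\lfloor\operatorname{tr}f_j(A)^2\rfloor$. The variance of $\|f_j(A)g\|^2$ is at most $2N$. So the test is passed with probability at least $\vartheta:=1-3/\ln^2N$.

Now let $-y$ be an eigenvalue. With probability at least $\phi+1/k$ we have $\ln y\in U_j$. Unless a system is singular, $\|f_j(A)g\|^2$ is then $f_j(-y)^2\xi^2$ plus an independent term, with standard Gaussian $\xi$. The variable $\xi^2$ lies in a given interval of length $\ell$ with probability at most $\sqrt\ell$. By (4), the test is passed with total probability at most $1-\phi-1/k+o(1)$.

Finally, the verifier accepts a passed test with probability $(1-\delta)/\vartheta$. Since $(1-\delta)(1-\phi)=\delta$, both error conditions hold for large $N$. ∎

### 3.3 The inertia certificate: upper bound of Theorem 2.2

A trace can be falsified by lying about a few test vectors only. We therefore choose test vectors whose quadratic forms are the values of a polynomial.

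**Lemma 3.1.** *Let $F$ be a trigonometric polynomial in $k$ variables, of degree at most $2\ell$ in each, with constant term $F_0$. Let $n_1:=\lceil8k\ell/\delta\rceil$. Draw $\theta$ uniformly from the grid with $n_1$ equispaced angles per variable. Then $|F(\theta)|\ge e^{-2kn_1}|F_0|$ with probability at least $1-\delta/2$.*

*Proof:* First let $k=1$, and put $r:=4\ell$. Up to a unimodular factor, $F$ is a polynomial of degree at most $r$ on the unit circle. Among any $r+1$ grid points, the $j$-th nearest to a given one has distance at least $2j/n_1$ from it. So the moduli of their Lagrange polynomials sum to at most $(r+1)n_1^r/r!\le e^{2n_1}$ on the circle. As $|F_0|\le\max|F|$, at most $r$ grid points have $|F|<e^{-2n_1}|F_0|$.

For general $k$, fix the variables one at a time. Each time, apply this result to the mean of $F$ over the later variables. The failure probability is at most $kr/n_1\le\delta/2$. ∎

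**Test vectors.** Fix integers $k$ and $J$. Choose $\ell\ge1$ with $L:=(2\ell+1)^k\le N$. After padding $A$ with an identity block, we may assume that $L$ divides $N$. Consider the unit vectors
$$v(t):=\frac{(1,\sqrt2\cos t,\sqrt2\sin t,\dots,\sqrt2\cos\ell t,\sqrt2\sin\ell t)}{\sqrt{2\ell+1}},\qquad b(\theta):=v(\theta_1)\otimes\dots\otimes v(\theta_k).$$
Place $b(\theta)$ in each of the $N/L$ coordinate blocks in turn, and let $\mu_\theta$ be the average of the resulting spectral measures.

The mean of $b(\theta)b(\theta)^T$ is $I/L$. So for any function $h$, the integral $F(\theta):=\int h\,d\mu_\theta$ is a polynomial as in Lemma 3.1, with $F_0=\operatorname{tr}h(A)/N$. We take
$$\zeta_s(x):=\frac s{x-\mathrm is},\qquad h(x):=\frac2\pi\int_{1/(4N\kappa)}^{4N}\operatorname{Re}\zeta_s(x)\,\frac{ds}s .$$
Integration over $(0,\infty)$ would give $\operatorname{sign}(x)$. On the spectrum, the omitted tails contribute at most $1/(\pi N)$. Hence
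$$|NF_0-\operatorname{tr}\operatorname{sign}(A)|<\tfrac13. \tag{5}$$

**The verifier.** Cut the range of integration into $J$ bands $[a_j/\rho,\,a_j\rho]$, where now $\rho:=(16N^2\kappa)^{1/(2J)}$. Put
$$\varepsilon_0:=\frac{e^{-2kn_1}}{18N},\qquad d:=\Big\lceil\rho\ln\frac{3\ln(16N^2\kappa)}{\varepsilon_0}\Big\rceil,\qquad n:=\lceil2d/\delta\rceil,\qquad\varepsilon:=e^{-7n}.$$
The certificate contains a polynomial $\tilde F$ as in Lemma 3.1. For every grid point $\theta$, it also contains a probability measure $\nu_\theta$ on $[-1,1]$ with $2Jn+2$ atoms.

The verifier draws $\theta$, and one shift $s\in S_n(a_j)$ for each band. It checks that
$$|N\tilde F_0-\varsigma|\le\tfrac12,\qquad\Big|\tilde F(\theta)-\int h\,d\nu_\theta\Big|\le\varepsilon_0,\qquad\Big|\int\zeta_s\,d(\mu_\theta-\nu_\theta)\Big|\le\varepsilon .$$
This takes $JN/L$ solves.

**True claims are accepted.** Take $\tilde F=F$. By Carathéodory's theorem, choose $\nu_\theta$ to match $\mu_\theta$ on $h$ and on all $Jn$ functions $\zeta_s$. These functions are bounded by $1$ and are $4N\kappa$-Lipschitz. Since $n\ge\ln(1/\varepsilon_0)\ge\ln N$, all checks survive rounding to $O(n)$ bits. The length of the certificate is $O(Ln^2)$.

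**False claims are rejected.** By (5) and the first check, $|F_0-\tilde F_0|\ge1/(6N)$. By Lemma 3.1, $|F(\theta)-\tilde F(\theta)|\ge3\varepsilon_0$ with probability at least $1-\delta/2$. For such $\theta$, passing the second check implies
$$\Big|\int h\,d(\mu_\theta-\nu_\theta)\Big|\ge2\varepsilon_0. \tag{6}$$
As in Section 3.1, it suffices to show that some band then has fewer than $d$ passing shifts.

Suppose that $s_1<\dots<s_d$ pass in band $j$, and let $s$ be any other point of that band. Put
$$B(x):=\prod_l\frac{x-\mathrm is_l}{x+\mathrm is_l}.$$
Then $|B|=1$ on $\mathbb R$, and $|B(\mathrm is)|\le e^{-d/\rho}$ by (1). Partial fractions give
$$\zeta_s(x)\Big(1-\frac{B(\mathrm is)}{B(x)}\Big)=\sum_lc_l\,\zeta_{s_l}(x),$$
where
$$|c_l|=\frac{s\,|B(\mathrm is)|}{s_l\,|s-s_l|\,|B'(\mathrm is_l)|}\le2\prod_{l'\ne l}\frac{s_l+s_{l'}}{|s_l-s_{l'}|}.$$
By (2) we have $\sum_l|c_l|\le e^{3n}$. Hence
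$$\Big|\int\zeta_s\,d(\mu_\theta-\nu_\theta)\Big|\le2e^{-d/\rho}+e^{3n}\varepsilon\le3e^{-d/\rho}.$$
If this held in every band, integration over $s$ would bound the left side of (6) by $\varepsilon_0$. This is a contradiction.

**Number of solves.** We have $n=O(\rho\,(N^{1/k}+\ln N))$. Given a small $\eta>0$, choose $k$ and $J$ so large that $n^2=O(N^\eta)$.

For $\beta\le1$, take $L$ of order $N^{\beta-2\eta}$. This gives $O(N^{1-\beta+2\eta})$ solves. For $\beta>1+\eta$, take $L$ of order $N$. This gives $O(1)$ solves. In both cases the length is $o(N^\beta)$. ∎

## 4 Optimality

**Overview.** The proof of Theorem 2.1(c) has three steps.

1. We remove the certificate, at the price of revealing an invariant subspace.
2. We replace the queries on the complement by Gram matrices of Gaussian vectors.
3. We bound the fraction of positions at which these Gram matrices can reveal a negative eigenvalue.

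### 4.1 Removal of the certificate

**Lemma 4.1.** *Let $D$ be diagonal. Suppose that every matrix $ODO^T$ with orthogonal $O$ has a $p$-bit certificate that a given $q$-query algorithm accepts with probability at least $1-\delta$. For every integer $k\ge1$ there are a certificate $w$, a symmetric operator $A_0$ on a subspace of $\mathbb R^N$, and a diagonal matrix $D'$ with the following properties.*

1. *$D'$ arises from $D$ by deleting at most $k(p+1)q$ copies of each eigenvalue. The deleted entries form the spectrum of $A_0$.*
2. *For Haar $O'$, the algorithm accepts $w$ on $A_0\oplus O'D'O'^T$ with probability at least $2^{-1/k}(1-\delta)$.*

*Proof:* Let $A=ODO^T$ with Haar $O$. Some certificate $w$ works with probability at least $2^{-p}$ over $A$. Run the algorithm repeatedly on the same $A$ and $w$, with independent coins. Let $\alpha_t$ be the probability that the first $t$ runs all accept.

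Then $\alpha_0=1$ and $\alpha_t\ge2^{-p}(1-\delta)^t$. So some $t<k(p+1)$ satisfies
$$\alpha_{t+1}/\alpha_t\ge2^{-1/k}(1-\delta).$$

For each query vector $v$ of the first $t$ runs, expose $O^Tv$, split it along the eigenspaces of $D$, and expose $O$ on each part. This determines the answer. The exposed subspace $V$ is spanned by eigenvectors of $D$, with at most one per eigenvalue and query.

The exposed data and the coins determine whether the first $t$ runs accept. Hence, for some such record, run $t+1$ accepts with conditional probability at least $\alpha_{t+1}/\alpha_t$. By Lemma 2.5, the conditional law of $A$ is that of $A_0\oplus O'D'O'^T$. Here $A_0$ is the known restriction of $A$ to $OV$, and $D'$ represents $D$ on $V^\perp$. ∎

### 4.2 Reduction to Gram matrices

For shifts $s_1,\dots,s_t\in\mathbb R\cup\{\infty\}$, let $\Pi_t$ be the product of the factors $x+s_l$ over the finite $s_l$. With $P$ ranging over real polynomials, define
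$$\mathcal F_t:=\{P/\Pi_t:\deg P\le t\},\qquad\mathcal R_t:=\{P/\Pi_t^2:\deg P\le2t\}.$$
Both spaces contain the constants and increase with $t$.

Let $D$ be diagonal, and let $G$ have independent standard Gaussian columns $g_1,\dots,g_q$. A *Gram algorithm* chooses $q$ shifts adaptively. After choosing $s_t$, it receives $G^Tr(D)G$ for all $r\in\mathcal R_t$. In this subsection, all algorithms stop and reject at a singular shift.

**Lemma 4.2.** *For every $q$-query algorithm there is a Gram algorithm, independent of $D$, whose acceptance probability on $D$ equals that of the given algorithm on $ODO^T$ with Haar $O$.*

*Proof:* Answering a query $(s_t,v)$ takes one evaluation of $O^T$, one multiplication by $(D+s_tI)^{-1}$ or $D$, and one evaluation of $O$. We sample $O$ lazily, according to Lemma 2.5.

The evaluation of $O^T$ needs at most one uniform unit vector in $V^\perp$. We take the normalized projection of $g_t$ onto $V^\perp$. It has the correct conditional law, because $g_t$ has not been used before. The evaluation of $O$ needs at most one uniform unit vector in $V'^\perp$, which we draw privately.

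The simulator stores vectors of $V'$ explicitly. It stores vectors of $V$ only as formal expressions $\sum_{j\le t}f_j(D)g_j$ with $f_j\in\mathcal F_t$. This form is preserved, since the multiplication in step $t$ maps $\mathcal F_{t-1}$ into $\mathcal F_t$.

All projections and normalizations require only inner products of such expressions. These are sums of entries of matrices $G^Tr(D)G$ with $r\in\mathcal R_t$. ∎

### 4.3 Hiding a negative eigenvalue

Let $M>2q$, and consider the nodes $x_i:=\kappa^{-i/M}$ for $i=1,\dots,M$. Suppose that no shift equals any $-x_i$. Then $\sum_ir(x_i)\tilde r(x_i)$ is an inner product on $\mathcal R_q$. For an orthonormal basis $r_0,\dots,r_{2q}$ put
$$K(x):=\sum_lr_l(x)^2,$$
with $K=\infty$ at the zeros of $\Pi_q$. The matrix $(r_l(x_i))_{i,l}$ has orthonormal columns, so $K(x_i)\le1$.

**Lemma 4.3.** *Let $\Theta>1$. For any choice of shifts, the fraction of indices $i$ with $K(-x_i)>\Theta$ is at most*
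$$\omega:=\frac{16q}M+\frac{\ln2+4\pi^2q/\ln\kappa}{\ln\Theta}.$$

*Proof:* The function $\Phi:=1+K$ is a quotient of polynomials of degree at most $4q$. So it has at most $8q$ zeros and poles $\zeta\in\mathbb C\setminus\{0\}$, counted with multiplicity.

Let $\Delta:=\ln(\kappa)/M$. Discard each $i$ for which $|\ln x_i-\ln|\zeta||<\Delta$ for some $\zeta$. This removes at most $16q$ indices. For the others, the triangle inequality and (1) give
$$\ln\frac{\Phi(-x_i)}{\Phi(x_i)}\le\sum_\zeta\left|\ln\Big|\frac{x_i+\zeta}{x_i-\zeta}\Big|\right|\le\sum_\zeta\psi(\ln x_i-\ln|\zeta|).$$
For fixed $\zeta$, monotonicity bounds the sum of the last terms over the remaining $i$ by $\Delta^{-1}\int\psi=\pi^2/(2\Delta)$. As $\Phi(x_i)\le2$, we obtain
$$\sum_{i\text{ remaining}}\ln\Phi(-x_i)\le M\ln2+4\pi^2qM/\ln\kappa .$$
All terms on the left are nonnegative, and those with $K(-x_i)>\Theta$ exceed $\ln\Theta$. ∎

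**Lemma 4.4.** *Let $Mq\le m^{1/4}$. Let $D_\lambda$ be diagonal with last entry $\lambda$. Let its other entries be fixed nodes, each node occurring at least $m$ times. Let $\alpha(\lambda)$ be the acceptance probability of a $q$-query algorithm on $OD_\lambda O^T$ with Haar $O$. Then*
$$\max_i\alpha(-x_i)\ge(1-\omega)\,\alpha(x_1)-2\big(e_m+q\sqrt{\Theta/m}\big).$$

*Proof:* We may assume $\omega\le1$. A shift $-x_i$ is singular for every $\lambda$, so we replace such queries by dummy queries and supply the known answer. At any other singular shift we stop and reject. This preserves $\alpha(x_1)$ and can only decrease $\alpha(-x_i)$.

We pass to the Gram algorithm of Lemma 4.2. On inconsistent data, let it set the remaining shifts to $\infty$ and reject.

Select $m$ rows of $G$ for each node, and let $\xi\in\mathbb R^q$ be the last row. Give all other rows to the algorithm as part of its coins. Up to known terms, it then observes
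$$\sum_ir(x_i)W_i+r(\lambda)\,\xi\xi^T$$
with independent Wishart matrices $W_i$. At a cost of $e_m$ in total variation, we replace each $W_i$ by $mI+\sqrt m\,H_i$. The observations become equivalent to
$$Y(r)=\sum_ir(x_i)H_i+m^{-1/2}\,r(\lambda)\,\xi\xi^T. \tag{7}$$
Let $\mathbb P_*$ denote the reference experiment in which the last term is omitted and no shift is singular. It does not depend on $\lambda$.

Build the orthonormal basis successively, so that $r_0,\dots,r_{2t}$ span $\mathcal R_t$. It suffices to observe the matrices $Y(r_l)$. Each $r_l$ is determined by the past, and $(r_l(x_i))_i$ is a unit vector orthogonal to its predecessors. So, given $\xi$ and the past, the first term of $Y(r_l)$ is a GOE matrix.

For fixed $\lambda$, we stop both experiments, and reject, as soon as a chosen shift $s_t$ makes $\sum_{l\le2t}r_l(\lambda)^2>\Theta$. This includes a singular shift. For $\lambda=x_1$ it never happens.

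Translating a GOE matrix by $S$ gives relative entropy $\|S\|_F^2/4$. By the chain rule, the stopped experiments have relative entropy at most $\Theta\|\xi\|^4/(4m)$, given $\xi$. By Pinsker's inequality and $\mathbb E\|\xi\|^2=q$, their total variation distance is at most $q\sqrt{\Theta/m}$.

With $E:=e_m+q\sqrt{\Theta/m}$ we conclude that
$$\alpha(x_1)\le\mathbb P_*(\text{accept})+E,\qquad\alpha(-x_i)\ge\mathbb P_*\big(\text{accept and }K(-x_i)\le\Theta\big)-E .$$
Lemma 4.3 holds for every outcome of the reference experiment. So the average of the last probability over $i$ is at least $(1-\omega)\,\mathbb P_*(\text{accept})$. ∎

### 4.4 Proof of Theorem 2.1(c)

Fix a large integer $k$, and put
$$c:=\frac1{96k^2},\qquad M:=16kq,\qquad m:=\Big\lfloor\frac N{3M}\Big\rfloor,\qquad\Theta:=N^{1-4c}.$$
For large $N$, the assumptions $q\le N^c$ and $p\le cN/q^2$ imply
$$k(p+1)q\le m,\qquad Mq\le m^{1/4},\qquad q^2\Theta/m\le49k\,N^{-c}.$$

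Let $D$ have only nodes as entries, each at least $3m$ times. All matrices $ODO^T$ are positive definite, so Lemma 4.1 applies. It leaves at least $2m$ copies of each node in $D'$. Hence $D'$ is a matrix $D_{x_1}$ as in Lemma 4.4.

With $w$ and $A_0$ fixed, the verifier is a $q$-query algorithm for the second summand. It has $\alpha(x_1)\ge2^{-1/k}(1-\delta)$. The matrices $A_0\oplus O'D_{-x_i}O'^T$ are admissible and not positive definite, so $\alpha(-x_i)\le\delta$ for all $i$. Lemma 4.4 gives
$$\delta\ge(1-\omega)\,2^{-1/k}(1-\delta)-o(1),\qquad\omega=\frac1k+\frac{q/\Lambda}{1-4c}+o(1).$$
The terms $o(1)$ are uniform in $p$, $q$ and $\kappa$. Therefore
$$\frac q\Lambda\ge(1-4c)\Big(1-2^{1/k}(1-\phi)-\frac1k\Big)-o(1).$$
The right side exceeds $\phi-\eta$ if first $k$ and then $N$ are large. ∎

### 4.5 Lower bound of Theorem 2.2

We show that every inertia verifier has $(p+1)q=\Omega(N)$. Suppose that $k(p+1)q\le N/8$, where $k$ is a large constant and $N$ is large.

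Let $D$ have $\lceil N/2\rceil$ entries $1$ and $\lfloor N/2\rfloor$ entries $-1$, and let $\varsigma:=\operatorname{tr}D$. Lemma 4.1 leaves at least $N/4+1$ entries of each sign in $D'$. Flipping one sign in $D'$ makes the claim false.

In both cases $A^2=I$, so every query can be answered from one product with $A$. By Lemma 4.2, the verifier then sees at most two independent $q\times q$ Wishart matrices. Their degrees of freedom are the two multiplicities, and the flip changes each by one.

Let $W$ have $r\ge N/4$ degrees of freedom. The density for $r+1$ degrees, relative to the law of $W$, is proportional to $(\det W)^{1/2}$. By Bartlett's decomposition, this is a product of independent variables $\chi_j$ with $r-q<j\le r$. We have $\mathbb E\chi_j^2=j$ and $(\mathbb E\chi_j)^2\ge j-1$. So the relative density has second moment at most $r/(r-q)$, and the total variation distance is at most
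$$\tfrac12\sqrt{q/(r-q)}\le\tfrac12k^{-1/2}.$$
Such a comparison is due to Eldan; compare [14, Theorem 6].

It follows that $\delta\ge2^{-1/k}(1-\delta)-k^{-1/2}$. This is false for large $k$. ∎

## 5 Conclusions

For polynomially conditioned matrices, the answer "yes" has a certificate that is only a factor $N^\eta$ longer than the vector which proves "no". It is checked by a constant number of parallel solves with a single right-hand side.

The threshold at linear length is sharp up to logarithmic factors. Below it, no certificate improves on the leading constant that logarithmically many bits achieve. The inertia behaves differently: there, certificate length and number of solves can be traded against each other over the whole sublinear range.

Our results count solves and ignore their accuracy. Algorithm 1 needs its inner products to $O(\kappa^{1/(4q)}\ln N)$ bits. This is $O(\ln N)$ for $q\ge\ln\kappa$, but a power of $N$ for constant $q$. We have also not optimized the cost of producing the certificates.

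**Promising Directions and Open Questions.** We have not shown that a factor like $\kappa^{1/(2q)}$ in Theorem 2.1(a) is necessary. Lemma 4.1 gives no information once $pq$ exceeds $N$, because the preliminary runs may then expose the whole matrix.

For the same reason, it remains open whether a certificate of subquadratic length can be checked with a constant number of products and no solves. A negative answer would show that the Cholesky factor is essentially the shortest certificate for such verifiers.
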